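# Exact Error Exponents and Safe Learning Rates for Generalized Bayesian Diagnostic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Yamaguchi, Liu, and Xu (2024, Psychometrika) bounded the classification error of the generalized Bayesian maximum a posteriori (MAP) estimator by a rate no faster than $J^{-1/2}$, where $J$ is the number of items. This study shows that the error is exponentially small. We find its exact exponent for the MAP estimator, the expected a posteriori (EAP) estimator, and the posterior itself, under every smooth strictly proper loss and every fixed learning rate. We assume a fixed number of attributes, response probabilities bounded away from zero and one, regular priors, and a known set of patterns, each held by a positive fraction of the subjects. We also impose a separation condition, which the earlier assumptions imply whenever the earlier bound is informative. If the fitted model also admits patterns that nobody holds, the EAP and posterior errors remain exponentially small when the learning rate is at most the mixability constant of the loss. Examples show that this guarantee fails at every larger learning rate, and that it fails for the MAP estimator at every learning rate. Given a lower bound on the class proportions, discarding rarely used patterns and refitting restores the exact exponents.

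Keywords: diagnostic classification models, generalized Bayesian method, error exponent, expected a posteriori estimator, learning rate

## 1. Introduction

Diagnostic classification models (DCMs) use test responses to decide which attributes each subject has mastered. Because these decisions guide instruction, it matters how often they are wrong and how this frequency depends on the estimation method.

Ma et al. (2023) expressed parametric and nonparametric estimators of DCMs as minimizers of a loss. Yamaguchi et al. (2024) combined that formulation with the generalized Bayesian (GB) update of Bissiri et al. (2016). For $I$ subjects and $J$ items, their Theorem 1 bounds the proportion of subjects misclassified by the MAP estimator by

$$o_p\!\left(\frac{(\log J)^{\epsilon/\eta}}{\delta_J J^{1/\eta}}\right),\qquad \eta\ge 2, \tag{1}$$

provided that $\sqrt J=O(I^{1-c})$. Here each attribute has at least $\delta_JJ$ items that measure it alone. They left open the consistency of the EAP estimator, the treatment of unknown empty patterns, and the choice of learning rate.

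Rates of about $J^{-1/2}$ also appear in Gu and Xu (2023), Cui et al. (2025), and Liu et al. (2026). Recovery of all patterns has been proved with fixed ideal responses (Wang & Douglas, 2015), with consistent initial or calibration estimates (Chiu & Köhn, 2019; Ma et al., 2023), and by a spectral method for additive models (Gu et al., 2026).

The closest sharp results concern unrestricted mixtures. Dreveton et al. (2024) identified Chernoff information as the optimal clustering exponent and attained it with iterative algorithms matched to the likelihood. Lyu and Gu (2025) obtained an exponential bound in latent class models for spectral clustering with a sample-split likelihood refinement. On the Bayesian side, Rigon et al. (2023) developed loss-based posteriors for clustering, and Zhou et al. (2025) proved convergence of likelihood-based clustering probabilities to oracle ones. These results do not give the error exponent of a generalized posterior or its dependence on the loss and learning rate.

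We address the three open questions while strengthening (1). First, under the assumptions of the third section, we replace (1) by upper and lower bounds with the same exponent, for the MAP estimator, the EAP estimator, and the posterior. Second, we allow unknown empty patterns and find the largest learning rate at which exponential accuracy is guaranteed. It is the mixability constant of Vovk (1998). The role of mixability in fast learning rates is well known (van Erven et al., 2015; Grünwald & Mehta, 2020). Its role as a sharp threshold for pattern recovery is, to our knowledge, new.

The second section defines the model and estimators. The third section gives the exact exponents, and the fourth treats empty patterns. The fifth section discusses limitations. All proofs are in the Appendix.

## 2. Model Setup and Estimation Methods

### 2.1. *Model Setup*

Fix the number of attributes $K$, and let $L=2^K$. Item $j$ has a known vector $q_j\in\{0,1\}^K$ and response probabilities $\theta_{j\alpha}$, $\alpha\in\{0,1\}^K$, subject to

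$$\alpha\circ q_j=\beta\circ q_j\ \Longrightarrow\ \theta_{j\alpha}=\theta_{j\beta}, \tag{2}$$

where $\circ$ is the element-wise product. Write $\Theta=(\theta_{j\alpha})$, with rows $\theta_{j\cdot}$ and columns $\theta_\alpha\in\mathbb R^J$. True values carry the superscript 0. The responses $X_{ij}$ are independent Bernoulli variables with means $P_{ij}=\theta^0_{j\alpha_i^0}$.

The true patterns $\mathcal A^0=(\alpha_i^0)_{i\le I}$ are treated as fixed. If they are random, our results apply conditionally on them. Let $\mathcal S$ be the set of patterns that occur, with $|\mathcal S|\ge2$. Let $\mathcal W\supseteq\mathcal S$ be the set that the analyst admits. The setting of (1) is $\mathcal S=\mathcal W=\{0,1\}^K$.

### 2.2. *The Generalized Posterior and Its Classifiers*

Given an element-wise loss $\ell$, write $\ell(X_i,\theta_\alpha)=\sum_j\ell(X_{ij},\theta_{j\alpha})$. For a fixed learning rate $\omega>0$, the generalized posterior is

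$$\Pi(\mathcal A,\Theta,\pi\mid X)\propto\exp\Big[-\omega\sum_{i=1}^I\{\ell(X_i,\theta_{\alpha_i})+h(\pi_{\alpha_i})\}\Big]\,g(\pi)\prod_{j=1}^Jf_j(\theta_{j\cdot}). \tag{3}$$

Here $\mathcal A\in\mathcal W^I$, $\pi$ is a probability vector on $\{0,1\}^K$, $h$ is a penalty such as $-\log$, and $f_j,g$ are prior densities.

The MAP estimator is the $\mathcal A$-component of any maximizer of (3). The EAP estimator declares mastery of attribute $k$ when $\Pi(\alpha_{ik}=1\mid X)>1/2$. Let $m(\mathcal A)=\#\{i:\alpha_i\ne\alpha_i^0\}$, and define

$$R_{\rm MAP}=\frac{\mathbb E\,m(\hat{\mathcal A}_{\rm MAP})}{I},\qquad R_{\rm EAP}=\frac{\mathbb E\,m(\hat{\mathcal A}_{\rm EAP})}{I},\qquad R_{\rm post}=\frac1I\sum_i\mathbb E\,\Pi(\alpha_i\ne\alpha_i^0\mid X).$$

The last quantity is the expected error of a posterior draw. An EAP error for subject $i$ requires $\Pi(\alpha_i\neq\alpha_i^0\mid X)\ge1/2$, so

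$$R_{\rm EAP}\le2R_{\rm post}. \tag{4}$$

## 3. Mathematical Properties: Exact Error Exponents

We consider a sequence of models with $I,J\to\infty$. The sets $\mathcal S,\mathcal W$, the functions $\ell,h,g$, and an interval $T=[\tau,1-\tau]$ with $0<\tau<1/2$ stay fixed. The first assumption concerns the loss.

**Assumption 1.** *For $x\in\{0,1\}$, $\ell(x,\cdot)$ is twice continuously differentiable on $T$, and $\partial_\theta\ell(x,\theta)=w(\theta)(\theta-x)$ for a positive function $w$.*

This is the usual form of a smooth strictly proper loss (Savage, 1971). Squared loss has $w=2$, and cross-entropy has $w(\theta)=1/\{\theta(1-\theta)\}$.

Assumption 3 of Yamaguchi et al. implies this form. Minimization at class means gives $p\,\partial_\theta\ell(1,p)+(1-p)\partial_\theta\ell(0,p)=0$. Differentiating gives $w(p)=p\,\partial^2_\theta\ell(1,p)+(1-p)\partial^2_\theta\ell(0,p)$, which is positive under their convexity condition.

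**Assumption 2.** *Each $\theta_{j\cdot}$ ranges over a compact convex set $\mathcal T_j\subset T^L$ that obeys (2) and contains $\theta^0_{j\cdot}$. Its prior density, with respect to Lebesgue measure on the affine hull of $\mathcal T_j$, satisfies $C_0^{-1}\le f_j\le C_0$ on $\mathcal T_j$ for a constant $C_0$. The density $g$ is bounded, and $f_j,g$ are upper semicontinuous. The penalty $h:[0,1]\to[0,\infty]$ is continuous, and finite on $(0,1]$.*

Semicontinuity only ensures that a mode exists. The sets $\mathcal T_j$ can encode monotonicity or a submodel such as DINA.

**Assumption 3.** *For a constant $\kappa>0$, every pattern in $\mathcal S$ is held by at least $\kappa I$ subjects.*

For $\beta\in\mathcal W$, let

$$O_\beta=\{j:\beta\circ q_j=\gamma\circ q_j\text{ for some }\gamma\in\mathcal S\}.$$

These are the items on which $\theta^0_{j\beta}$ can be learned. If $\beta\in\mathcal S$, then $O_\beta$ contains every item. For $\alpha\in\mathcal S$, put $D_{\alpha\beta}=\sum_{j\in O_\beta}(\theta^0_{j\alpha}-\theta^0_{j\beta})^2$. Let $D_*$ be the minimum of $D_{\alpha\beta}$ over $\alpha\in\mathcal S$ and $\beta\in\mathcal W\setminus\{\alpha\}$.

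**Assumption 4.** *There is a sequence $\rho\to\infty$ with $J\log I=o(I\rho)$ such that $D_*\ge\rho$ and*

$$\sum_{\alpha\in\mathcal S}\|\theta_{\sigma(\alpha)}-\theta^0_\alpha\|^2\ge\rho \tag{5}$$

*for every $\Theta\in\prod_j\mathcal T_j$ and every map $\sigma:\mathcal S\to\mathcal W$ other than the inclusion.*

Condition (5) says that the classes cannot be merged or renamed cheaply. To see when it holds, suppose that every attribute takes both values on $\mathcal S$, and that $\mathcal T_j$ imposes $\theta_{j,e_k}\ge\theta_{j,0}$ whenever $q_j=e_k$. The proof of (1) also uses a compact parameter set and an ordering of these two levels. Both inequalities in Assumption 4 then hold with

$$\rho=\frac12\min_k\sum_{j:q_j=e_k}(\theta^0_{j,e_k}-\theta^0_{j,0})^2. \tag{6}$$

Indeed, these items belong to every $O_\beta$. If $\sigma(\alpha)_k\ne\alpha_k$, choose $\alpha'\in\mathcal S$ with $\alpha'_k\ne\alpha_k$. On each item with $q_j=e_k$, the fitted values for these two classes are tied or reversed, which costs at least half the squared gap.

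Under the assumptions of Yamaguchi et al., (6) gives $\rho\gtrsim\delta_JJ$. If the rate in (1) is bounded, then $\rho\gtrsim\sqrt J$, and their scaling gives $J\log I/(I\rho)\lesssim I^{-c}\log I\to0$. Thus Assumption 4 holds whenever (1) is informative.

We now define the exponents. For a subject $i$ with true pattern $\alpha$, let

$$Y_{i\beta}=\sum_{j\in O_\beta}\{\ell(X_{ij},\theta^0_{j\beta})-\ell(X_{ij},\theta^0_{j\alpha})\},\qquad\Lambda_{\alpha\beta}(t)=-\log\mathbb E\,e^{-tY_{i\beta}}.$$

By independence, $\Lambda_{\alpha\beta}$ is an explicit sum over items. For $0<s\le\infty$, put

$$\mathcal E_{\alpha\beta}(s)=\sup_{0\le t< s}\Lambda_{\alpha\beta}(t),\qquad\mathcal E(s)=\min_{\alpha\in\mathcal S,\ \beta\in\mathcal W\setminus\{\alpha\}}\mathcal E_{\alpha\beta}(s). \tag{7}$$

The Appendix shows that $\mathcal E(\omega)\asymp\mathcal E(\infty)\asymp D_*$.

**Theorem 1 (Exact Error Exponents).** *Suppose that Assumptions 1 to 4 hold and $\mathcal W=\mathcal S$. For every fixed $\omega>0$,*

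$$R_{\rm MAP}=e^{-(1+o(1))\mathcal E(\infty)},\qquad R_{\rm EAP}=e^{-(1+o(1))\mathcal E(\infty)},\qquad R_{\rm post}=e^{-(1+o(1))\mathcal E(\omega)}. \tag{8}$$

In the setting of (1), all three errors are therefore at most $e^{-c\delta_JJ}$. The priors and the penalty do not affect the exponents. The learning rate does not affect the exponent of either point estimator, but a small learning rate lowers that of the posterior.

**Corollary 1 (Exact Recovery).** *Under the conditions of Theorem 1, let $\hat{\mathcal A}$ be the MAP or EAP estimator. Then $\mathbb P(\hat{\mathcal A}=\mathcal A^0)$ tends to one if $\liminf\mathcal E(\infty)/\log I>1$, and to zero if $\limsup\mathcal E(\infty)/\log I<1$.*

Let $\mathcal C$ be the value of $\mathcal E(\infty)$ under cross-entropy. It is the smallest Chernoff information between two classes, the benchmark of Dreveton et al. (2024).

**Corollary 2 (Choice of Loss).** *Let $\mathcal W=\mathcal S$. Every loss satisfying Assumption 1 has $\mathcal E(\infty)\le\mathcal C$. Equality holds for all tests only if, on $T$, the loss is a positive multiple of cross-entropy plus a function of $x$.*

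For example, take $K=1$ and identical items with response probabilities 0.1 and 0.6. Then $\mathcal E(\infty)\approx0.127J$ under squared loss, whereas $\mathcal C\approx0.170J$.

## 4. Mathematical Properties: Unknown Empty Patterns

An unknown attribute hierarchy makes $\mathcal W$ larger than $\mathcal S$. An empty pattern $\beta$ then has free parameters on the items outside $O_\beta$, and these can be fitted to the noise of a single subject. Whether integration over the prior prevents this depends on

$$\omega^*=\min_{p\in T}\frac1{w(p)\,p(1-p)}. \tag{9}$$

This is the formula for the mixability constant (van Erven et al., 2012), restricted to $T$. It equals 1 for cross-entropy and 2 for squared loss.

**Theorem 2 (Unknown Empty Patterns).** *Suppose that Assumptions 1 to 4 hold, with any $\mathcal W\supseteq\mathcal S$.*

*(a) For every fixed $\omega>0$, all three errors are $O\{1/\rho+J\log I/(I\rho)\}$ and thus tend to zero.*

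*(b) If $\omega\le\omega^*$, then $R_{\rm EAP}$ and $R_{\rm post}$ are at most $e^{-(1-o(1))\mathcal E(\omega)}$.*

*(c) Fix $\omega>0$ and $\lambda\in(0,\kappa)$. Refit (3) using only the patterns to which the MAP estimator assigns at least $\lambda I$ subjects. The refitted errors satisfy (8), with $\mathcal E$ computed for $\mathcal W=\mathcal S$.*

Part (b) is related to the emptying of superfluous mixture components studied by Rousseau and Mengersen (2011). Their result concerns mixing weights in fixed dimension and depends on the prior for those weights. Here the dimension grows, and the condition is on the learning rate. The next theorem shows that this condition cannot be weakened.

**Theorem 3 (Sharpness of the Learning Rate Threshold).** *Fix a loss satisfying Assumption 1, $h=-\log$, and uniform $g$. Let $K=2$, $\mathcal W=\{0,1\}^2$, $\mathcal S=\{00,10,11\}$, and $\kappa=1/4$. In each case below there are a constant $I_0$ and tests and priors with $J\to\infty$ that satisfy Assumption 2 and the inequalities of Assumption 4 with $\rho\asymp J$. The conclusion holds whenever Assumption 3 holds, $I\ge I_0$, and $\log I=o(J)$.*

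*(a) For any $\omega>0$, with uniform priors, $\mathbb P(\hat{\mathcal A}_{\rm MAP}=\mathcal A^0)\to0$.*

*(b) For any $\omega>\omega^*$, $\Pi(\mathcal A=\mathcal A^0\mid X)\to0$ in probability. If $I$ is fixed or grows slowly enough, then also $\mathbb P(\hat{\mathcal A}_{\rm EAP}=\mathcal A^0)\to0$.*

The corresponding errors are at least $(1-o(1))/I=e^{-o(J)}$. On the same tests and with the same priors, any $\omega\le\omega^*$ gives EAP and posterior errors at most $e^{-cJ}$ as $I\to\infty$.

## 5. Discussions and Future Directions

The loss determines the exponent of the point estimators. The learning rate faces two constraints: raising it can improve $\mathcal E(\omega)$, but raising it above $\omega^*$ removes the protection against empty patterns. Among the learning rates that keep this protection, $\omega^*$ maximizes $\mathcal E(\omega)$. For squared loss this favors $\omega=2$ over $\omega=1$. With one attribute and response probabilities 0.1 and 0.9, for example, $\mathcal E(1)\approx0.467J$, while $\mathcal E(2)=\mathcal E(\infty)\approx0.511J$.

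Several limitations remain. Theorem 2(b) is an upper bound, and we have not determined the exact exponent with empty patterns before refitting. Theorem 3 is a worst-case statement, so a particular prior may tolerate a larger learning rate. Our results concern the exact posterior and its global mode, and give no guarantee on MCMC mixing. Finally, they do not cover growing $K$, local dependence, a misspecified Q-matrix, or centroids fixed at zero and one.

## Appendix: Proofs of Theorems 1 to 3

### Preparation for the Proofs

The positive constants $c,C$ may change between lines and depend only on $K,\tau,\ell,\omega,\kappa,C_0,g,h$. Asymptotic inequalities are asserted for all sufficiently large models. We write $\operatorname{neg}(D)$ for a quantity that is eventually at most $e^{-MD}$ for every fixed $M$.

Let $\xi_{ij}=X_{ij}-P_{ij}$ and $\Xi=(\xi_{ij})$, with operator norm $\|\Xi\|$. Put $\phi=\ell(0,\cdot)-\ell(1,\cdot)$, so that $\phi'=w$. Extend the loss to real $x$ by $\ell(x,\theta)=\ell(0,\theta)-x\phi(\theta)$. For $p,\theta\in T$,

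$$\ell(x,\theta)-\ell(x,p)=d(p,\theta)-(x-p)\{\phi(\theta)-\phi(p)\}, \tag{A.1}$$

where $d(p,\theta)=\int_p^\theta w(s)(s-p)\,ds\asymp(\theta-p)^2$ and $|\phi(\theta)-\phi(p)|\asymp|\theta-p|$.

Tilting the Bernoulli($p$) law by $e^{-t\{\ell(x,\theta)-\ell(x,p)\}}$ gives the Bernoulli($p_t$) law, with

$$\operatorname{logit}p_t=\operatorname{logit}p+t\{\phi(\theta)-\phi(p)\}. \tag{A.2}$$

We use two consequences of (A.2).

First, $\Lambda_{\alpha\beta}'(t)$ and $-\Lambda_{\alpha\beta}''(t)$ are the mean and variance of $Y_{i\beta}$ under the tilted law. Hence $\Lambda_{\alpha\beta}'(0)\asymp D_{\alpha\beta}$, and $-\Lambda_{\alpha\beta}''\asymp D_{\alpha\beta}$ on bounded intervals. At $t=\bar t:=\max_{p\in T}1/\{w(p)p(1-p)\}$, the point $\theta$ lies between $p$ and $p_t$, so

$$\ell(p_t,\theta)-\ell(p_t,p)=\int_p^\theta w(s)(s-p_t)\,ds\le0.$$

Thus $\Lambda'_{\alpha\beta}(\bar t)\le0$, and $\Lambda_{\alpha\beta}$ has its maximizer $t^*_{\alpha\beta}$ in $(0,\bar t]$. Taylor's formula now gives

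$$\mathcal E_{\alpha\beta}(\omega)\asymp\mathcal E_{\alpha\beta}(\infty)\asymp D_{\alpha\beta}. \tag{A.3}$$

Second, if $\omega\le\omega^*$ and $X\sim$ Bernoulli($p$), then

$$\psi(\theta):=\mathbb E\,e^{-\omega\{\ell(X,\theta)-\ell(X,p)\}}\le1\qquad(p,\theta\in T). \tag{A.4}$$

Indeed, $\psi(p)=1$ and $\psi'(\theta)=-\omega w(\theta)\psi(\theta)(\theta-p_\omega)$, where $p_\omega$ lies between $p$ and $\theta$ by (9) and (A.2). Inequality (A.4) is the central condition of van Erven et al. (2015).

### Outline of the Proof of Theorem 1

**Step 1:** Localize the posterior and its modes near the true item parameters.

**Step 2:** Compare the posterior odds of each subject with the oracle scores $Y_{i\beta}$.

**Step 3:** Make the same comparison for the MAP estimator.

**Step 4:** Compute the error exponent of the oracle scores.

**Step 5:** Transfer the oracle bounds to the three errors.

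Separating an oracle error from a perturbation follows Lu and Zhou (2016) and Gao and Zhang (2022). Counting assignments by their number of errors and leaving out one subject are also established devices (Zhang & Zhou, 2016, 2024).

### First Half of the Proof of Theorem 1

Steps 1 and 2 allow any $\mathcal W\supseteq\mathcal S$.

**Step 1.** Define

$$F(\mathcal A,\Theta,\pi)=\sum_i\{\|\theta_{\alpha_i}-\theta^0_{\alpha_i^0}\|^2+h(\pi_{\alpha_i})\}.$$

**Lemma 1.** *Under Assumptions 1 and 2, there are $c,C_1>0$ with the following property. For $I\ge2$ and $u\ge C_1(I+J\log I)$, there is an event $\Omega$ of probability at least $1-e^{-cu}$ on which $\|\Xi\|^2\le u$, every mode has $F\le u$, and $\Pi(F>u\mid X)\le e^{-cu}$.*

*Proof.* Let $H=\sum_i\{\ell(X_i,\theta_{\alpha_i})-\ell(X_i,\theta^0_{\alpha_i^0})+h(\pi_{\alpha_i})\}$. The posterior is proportional to $e^{-\omega H}$ times the prior. The matrix with entries $\phi(\theta_{j\alpha_i})-\phi(P_{ij})$ has rank at most $2L$ and Frobenius norm at most $C\sqrt F$. Its inner product with $\Xi$ is therefore at most $C\|\Xi\|\sqrt F$ in absolute value. By (A.1),

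$$cF-C\|\Xi\|^2\le H\le CF+C\|\Xi\|^2. \tag{A.5}$$

Fix a compact subset $\mathcal P$ of the open simplex with positive prior mass. Compare a mode with $(\mathcal A^0,\Theta^0,\pi^*)$, where $\pi^*\in\mathcal P$ is fixed and $g(\pi^*)>0$. This gives $H\le C(I+J)$ at the mode, and hence $F\le C(I+J+\|\Xi\|^2)$.

The set $\theta^0_{j\cdot}+I^{-1/2}(\mathcal T_j-\theta^0_{j\cdot})$ lies in $\mathcal T_j$ and has prior mass at least $C_0^{-2}I^{-L/2}$. On the product of these sets, with $\mathcal A=\mathcal A^0$ and $\pi\in\mathcal P$, we have $F\le J+CI$. Together with (A.5), this bounds the normalizing constant from below. There are at most $L^I$ assignments, so

$$\Pi(F>u\mid X)\le\exp\{-cu+C\|\Xi\|^2+C(I+J\log I)\}.$$

Take $\Omega=\{\|\Xi\|^2\le c'u\}$ with $c'$ small. Hoeffding's inequality on $1/4$-nets of the two unit spheres gives $\mathbb P(\Omega^c)\le9^{I+J}e^{-c'u/2}$. A large $C_1$ yields all the claims. ■

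Put $r^2=2Lu/(\kappa I)$ and

$$G=\Big\{(\Theta,\pi):\sum_{\alpha\in\mathcal S}\big(\|\theta_\alpha-\theta^0_\alpha\|^2+h(\pi_\alpha)\big)\le r^2\Big\}.$$

By (2) and the definition of $O_\beta$, every point of $G$ satisfies

$$\sum_{j\in O_\beta}(\theta_{j\beta}-\theta^0_{j\beta})^2\le r^2\qquad(\beta\in\mathcal W). \tag{A.6}$$

**Lemma 2.** *Suppose that Assumption 3 and the two inequalities of Assumption 4 hold, $F\le u$, and $r^2\le\rho/4$. Then each $\alpha\in\mathcal S$ is correctly assigned to at least $\kappa I/(2L)$ subjects, $(\Theta,\pi)\in G$, and $m(\mathcal A)\le4u/\rho$. If $\kappa I\ge2$, the same holds after deleting one subject.*

*Proof.* Each true class has at least $\kappa I/2$ members. Let $\sigma(\alpha)$ be the most frequent assigned pattern in true class $\alpha$. Then

$$\sum_{\alpha\in\mathcal S}\{\|\theta_{\sigma(\alpha)}-\theta^0_\alpha\|^2+h(\pi_{\sigma(\alpha)})\}\le r^2<\rho.$$

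By (5), $\sigma$ is the inclusion, which proves the first two claims. By (A.6), each misclassified subject contributes at least $(\sqrt{D_*}-r)^2\ge\rho/4$ to $F$. ■

Unless stated otherwise, we now take $u=\{(I+J\log I)I\rho\}^{1/2}$. Assumption 4 makes both lemmas applicable and gives

$$r^2=o(\rho),\qquad J/I=o(r^2),\qquad e^{CJ-cu}=\operatorname{neg}(J). \tag{A.7}$$

Also $\rho\le D_*\le D_{\alpha\beta}\le J$ for $\beta\neq\alpha$. Define

$$\Delta_{i\gamma}(\Theta)=\sum_{j\in O_\gamma}\xi_{ij}\{\phi(\theta_{j\gamma})-\phi(\theta^0_{j\gamma})\}.$$

If $\alpha_i^0=\alpha$, then (A.1), (A.6), and the Cauchy–Schwarz inequality give, uniformly on $G$,

$$\sum_{j\in O_\gamma}\{\ell(X_{ij},\theta_{j\gamma})-\ell(X_{ij},\theta^0_{j\alpha})\}=Y_{i\gamma}-\Delta_{i\gamma}(\Theta)+O\big(r^2+r\sqrt{D_{\alpha\gamma}}\big). \tag{A.8}$$

Here $Y_{i\alpha}=D_{\alpha\alpha}=0$.

**Step 2.** Fix a subject $i$ with true pattern $\alpha$. Let $\nu$ be the generalized posterior of $(\Theta,\pi)$ computed without this subject. It is independent of $X_i$, and $\Pi(\alpha_i=\gamma\mid X)$ is proportional to

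$$N_\gamma=\int\exp[-\omega\{\ell(X_i,\theta_\gamma)-\ell(X_i,\theta^0_\alpha)+h(\pi_\gamma)\}]\,d\nu.$$

Consequently,

$$\frac12\max_{\beta\ne\alpha}\min\Big(1,\frac{N_\beta}{N_\alpha}\Big)\le\Pi(\alpha_i\ne\alpha\mid X)\le\sum_{\beta\ne\alpha}\min\Big(1,\frac{N_\beta}{N_\alpha}\Big). \tag{A.9}$$

**Lemma 3.** *Fix $\epsilon>0$ and $\beta\in\mathcal W\setminus\{\alpha\}$, and write $D=D_{\alpha\beta}$. For $\gamma\in\{\alpha,\beta\}\cap\mathcal S$, uniformly in $i$,*

$$\mathbb P(|\log N_\gamma+\omega Y_{i\gamma}|>\epsilon D)=\operatorname{neg}(D).$$

*Proof.* Apply Lemmas 1 and 2 to the other subjects. This gives an event $\Omega_i$, independent of $X_i$ and of probability at least $1-e^{-cu}$, on which $\nu(G^c)\le e^{-cu}$. Work on $\Omega_i$. Let $\nu_G=\nu(\cdot\mid G)$, and define $N^G_\gamma$ with $\nu_G$ in place of $\nu$. The integrand is at most $e^{CJ}$, so for every $\gamma\in\mathcal W$,

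$$(1-e^{-cu})N_\gamma^G\le N_\gamma\le N^G_\gamma+e^{CJ-cu}. \tag{A.10}$$

For $\gamma\in\mathcal S$, the integrand is at least $e^{-CJ}$ on $G$. Hence, for $\gamma\in\{\alpha,\beta\}\cap\mathcal S$, (A.7) and (A.8) give

$$\log N_\gamma=-\omega Y_{i\gamma}+\log\zeta_\gamma+o(D),\qquad\zeta_\gamma=\int e^{\omega\Delta_{i\gamma}(\Theta)}\,d\nu_G.$$

Let $\mathbb E_i$ and $\mathbb P_i$ refer to $X_i$ alone. For $|s|\ge1$, Jensen's inequality, Hoeffding's lemma, and (A.6) yield

$$\mathbb E_i\zeta_\gamma^s\le\int\mathbb E_ie^{s\omega\Delta_{i\gamma}(\Theta)}\,d\nu_G\le e^{Cs^2r^2}.$$

Since $r^2=o(D)$ and $|s|$ can be any large constant, Markov's inequality gives

$$\mathbb P_i(|\log\zeta_\gamma|>\epsilon D/2)=\operatorname{neg}(D)\qquad\text{for every }\gamma\in\mathcal W. \tag{A.11}$$

This proves the lemma. ■

**Step 3.** For the rest of the proof of Theorem 1, let $\mathcal W=\mathcal S$. Given $\mathcal A$, let $I_\gamma$ be the size of assigned class $\gamma$. Let $\bar X_{j\gamma}$ and $\bar P_{j\gamma}$ be the averages of $X_{ij}$ and $P_{ij}$ in that class. Maximizing (3) over $\Theta$ amounts to minimizing, for each item,

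$$\sum_{\gamma:I_\gamma>0} I_\gamma\,\ell(\bar X_{j\gamma},\theta_{j\gamma})-\omega^{-1}\log f_j(\theta_{j\cdot}). \tag{A.12}$$

Select a minimizer $\hat\theta_{j\cdot}(\mathcal A)$ that depends on the data only through $(\bar X_{j\gamma})_\gamma$. Substituting this selection into a mode gives another mode. We may therefore take $\hat\Theta=\hat\Theta(\hat{\mathcal A})$, where $\hat{\mathcal A}=\hat{\mathcal A}_{\rm MAP}$.

**Lemma 4.** *Fix $\epsilon>0$. Let $n$ be the number of subjects with $\max_\gamma|\Delta_{i\gamma}(\hat\Theta)|>\epsilon D_*$. Then*

$$\mathbb E\big[n\,\mathbf 1\{2n>m(\hat{\mathcal A})\}\mathbf 1_\Omega\big]\le I\operatorname{neg}(D_*).$$

*Proof.* On $\Omega$,

$$n\epsilon^2D_*^2\le\sum_{i,\gamma}\Delta_{i\gamma}(\hat\Theta)^2\le C\|\Xi\|^2r^2\le CIr^4.$$

Thus $n\le n_0$ for a deterministic $n_0=o(I)$.

Put $b_j^2=\sum_\gamma(\bar P_{j\gamma}-\theta^0_{j\gamma})^2$. Call $\mathcal A$ *regular* if each pattern is correctly assigned at least $\kappa I/(2L)$ times and $\sum_jb_j^2\le4r^2$. On $\Omega$, Jensen's inequality gives $\sum_{j,\gamma}I_\gamma(\bar P_{j\gamma}-\hat\theta_{j\gamma})^2\le u$ at $\hat{\mathcal A}$. With Lemma 2, this shows that $\hat{\mathcal A}$ is regular.

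Now fix a nonrandom regular $\mathcal A$ and a set $\mathcal N$ of $k\le n_0$ subjects. For $i\in\mathcal N$, fix signs $s_i$ and patterns $\gamma_i$. Put

$$v_{j\gamma}=\phi(\hat\theta_{j\gamma}(\mathcal A))-\phi(\theta^0_{j\gamma}),\qquad Z_j=\sum_{i\in\mathcal N}s_i\xi_{ij}v_{j\gamma_i}.$$

The $Z_j$ are independent, and $\sum_jZ_j=\sum_{i\in\mathcal N}s_i\Delta_{i\gamma_i}(\hat\Theta(\mathcal A))$. Comparing (A.12) at its minimizer and at $\theta^0_{j\cdot}$, and using (A.1) and $I_\gamma\asymp I$, gives

$$|v_{j\gamma}|\le C(b_j+V_j),\qquad V_j=I^{-1/2}+\sum_{\gamma'}|\bar X_{j\gamma'}-\bar P_{j\gamma'}|. \tag{A.13}$$

The variable $V_j$ has sub-Gaussian norm at most $CI^{-1/2}$.

We first bound the mean of $Z_j$. Suppose that $\mathcal A$ assigns subject $i$ to $\beta$, and put $p=\theta^0_{j\beta}$. Let $\mathbb E'$ denote expectation after $P_{ij}$ alone is replaced by $p$. Conditioning on $X_{ij}$ shows that

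$$\mathbb E[\xi_{ij}v_{j\gamma}]=\frac{P_{ij}(1-P_{ij})}{p(1-p)}\,\mathbb E'[(X_{ij}-p)v_{j\gamma}].$$

Consider subject $i$ together with all subjects correctly assigned to $\beta$. Under the new law, their responses to item $j$ are independent and identically distributed, and $v_{j\gamma}$ is symmetric in them. We may therefore replace $X_{ij}$ on the right by their average, whose variance is at most $C/I$. The new law has density at most $1/\tau$ with respect to the old one. By Cauchy–Schwarz and (A.13),

$$|\mathbb E[\xi_{ij}v_{j\gamma}]|\le CI^{-1/2}(b_j+I^{-1/2}),\qquad\text{so}\qquad|\mathbb EZ_j|\le Ck(b_j^2+I^{-1}).$$

We next bound the fluctuations. Let $U_j=\sum_\gamma|\sum_{i\in\mathcal N:\gamma_i=\gamma}s_i\xi_{ij}|$, which has sub-Gaussian norm at most $C\sqrt k$. Split $Z_j=Z_j'+Z_j''$ with $Z_j'=Z_jb_j/(b_j+V_j)$. Then $|Z_j'|\le Cb_jU_j$ and $|Z_j''|\le CU_jV_j$.

A product of two sub-Gaussian variables, independent or not, has sub-exponential norm at most the product of their norms (Vershynin, 2018, Lemma 2.7.7). Thus $Z'_j$ has sub-Gaussian norm at most $Cb_j\sqrt k$, and $Z_j''$ has sub-exponential norm at most $C\sqrt{k/I}=o(1)$. The standard moment generating function bounds and Cauchy–Schwarz give, for each fixed $s\ge1$,

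$$\log\mathbb E\,e^{s(Z_j-\mathbb EZ_j)}\le Cs^2k(b_j^2+I^{-1}).$$

Sum over $j$ and use (A.7). For every fixed $M$, a large enough fixed $s$ gives

$$\mathbb P\Big(\sum_jZ_j>k\epsilon D_*\Big)\le e^{-sk\epsilon D_*+Cs^2kr^2}\le e^{-3MkD_*},$$

uniformly over all the choices above.

There are at most $(CI/k)^{2k}$ assignments with fewer than $2k$ errors, and at most $(CI/k)^k$ choices of $\mathcal N$, signs, and patterns. With $y=CIe^{-MD_*}$, a union bound gives

$$\mathbb P\big(\Omega,\ n=k,\ m(\hat{\mathcal A})<2k\big)\le(y/k)^{3k}.$$

The required expectation is at most $2y+\sum_{k>2y}k(y/k)^{3k}\le2y+y\sum_{k\ge1}2^{1-3k}\le3y$. Since $M$ is arbitrary, the lemma follows. ■

### Second Half of the Proof of Theorem 1

**Step 4.** Fix a small $\epsilon>0$. Writing $\alpha=\alpha_i^0$, define

$$B^+=\{i:Y_{i\beta}\le\epsilon D_{\alpha\beta}\text{ for some }\beta\ne\alpha\},$$

$$B^-=\{i:\text{for some }\gamma\ne\alpha,\ Y_{i\beta}-Y_{i\gamma}\ge\epsilon(D_{\alpha\beta}+D_{\alpha\gamma})\text{ for all }\beta\ne\gamma\}.$$

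In $B^-$, one wrong pattern beats all others by a margin. We need this because the EAP estimator thresholds each attribute separately.

**Lemma 5.** *We have $\mathbb E|B^+|\le Ie^{-(1-C\epsilon)\mathcal E(\infty)}$ and $\mathbb E|B^-|\ge Ie^{-(1+C\epsilon)\mathcal E(\infty)}$.*

*Proof.* The first bound follows from Chernoff's inequality at $t^*_{\alpha\beta}\le\bar t$ and (A.3).

For the second, let $(\alpha,\beta_0)$ attain $\mathcal E(\infty)$. By (A.3), $D_{\alpha\beta_0}\le CD_*$. Let $x$ be the mean response vector of a subject in class $\alpha$ under the tilt at $t^*_{\alpha\beta_0}$. By (A.2), its coordinates lie in a fixed compact subinterval of $(0,1)$. Since $\Lambda'_{\alpha\beta_0}$ vanishes at this tilt,

$$\ell(x,\theta^0_{\beta_0})=\ell(x,\theta^0_\alpha),\qquad{\rm KL}(x\|\theta^0_\alpha)=\mathcal E(\infty),\qquad\|x-\theta^0_\alpha\|^2\le CD_*. \tag{A.14}$$

Here KL is the Kullback–Leibler divergence between product Bernoulli laws, and the last bound uses (A.2).

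By the first equality, some $\gamma\ne\alpha$ minimizes $\ell(x,\theta^0_\gamma)$ over all of $\mathcal S$. From (A.1),

$$0\ge\ell(x,\theta^0_\gamma)-\ell(x,\theta^0_\alpha)\ge cD_{\alpha\gamma}-C\sqrt{D_*D_{\alpha\gamma}},$$

so $D_{\alpha\gamma}\le CD_*$. The triangle inequality then gives $D_{\alpha\beta}+D_{\alpha\gamma}\le CD_{\gamma\beta}$ for every $\beta\ne\gamma$.

Put $x'=(1-a)x+a\theta^0_\gamma$, where $a=C'\epsilon$. Under the product law with mean $x'$, the difference $Y_{i\beta}-Y_{i\gamma}$ has mean at least $caD_{\gamma\beta}$, because the loss is affine in the responses. Its variance is at most $CD_{\gamma\beta}$. For a large constant $C'$, Chebyshev's inequality shows that $i\in B^-$ with probability tending to one under this law.

By convexity, ${\rm KL}(x'\|\theta^0_\alpha)\le\mathcal E(\infty)+CaD_*$. Under the same law, the log-likelihood ratio against the true law has variance at most $CD_*$. It is therefore at most $\mathcal E(\infty)+C\epsilon D_*$ with probability tending to one. Changing measure gives

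$$\mathbb P(i\in B^-)\ge\tfrac12e^{-\mathcal E(\infty)-C\epsilon D_*}.$$

Summing over the at least $\kappa I$ members of class $\alpha$ completes the proof. ■

**Step 5.** Define fitted scores as follows. For the EAP estimator, put $\hat Y_{i\beta}=\omega^{-1}\log(N_\alpha/N_\beta)$. For the MAP estimator, put

$$\hat Y_{i\beta}=\ell(X_i,\hat\theta_\beta)+h(\hat\pi_\beta)-\ell(X_i,\hat\theta_\alpha)-h(\hat\pi_\alpha)$$

on $\Omega$. Call subject $i$ *accurate* if its scores are defined and $|\hat Y_{i\beta}-Y_{i\beta}|\le\epsilon D_{\alpha\beta}/2$ for all $\beta$.

For an accurate subject outside $B^+$, the true pattern has the smallest fitted score by a margin of at least $\epsilon D_*/2$. For an accurate subject in $B^-$, a wrong pattern does. The MAP estimator selects the pattern with the smallest score. So does the EAP estimator, because that pattern has posterior probability at least $1-Le^{-\omega\epsilon D_*/2}>1/2$.

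Let $m$ be the error count of either estimator. The number of inaccurate subjects is at most $m/2+n^*$, for a variable $n^*\ge0$ with $\mathbb En^*\le I\operatorname{neg}(D_*)$. For EAP, this follows from Lemma 3. For MAP, use (A.8) and Lemma 4 with $\epsilon/5$, taking $n^*=n\mathbf 1\{2n>m\}$ on $\Omega$ and $n^*=I$ elsewhere. Therefore

$$\tfrac23(|B^-|-n^*)\le m\le2(|B^+|+n^*). \tag{A.15}$$

Take expectations, apply Lemma 5, and let $\epsilon\downarrow0$. This proves the first two statements in (8).

For the posterior, note that $\min(1,e^{-\omega y})\le e^{-ty}$ for $0\le t\le\omega$. Hence

$$\mathbb E\min(1,e^{-\omega Y_{i\beta}})\le e^{-\mathcal E_{\alpha\beta}(\omega)}. \tag{A.16}$$

The upper bound on $R_{\rm post}$ follows from (A.9), Lemma 3, and (A.3).

For the lower bound, let $(\alpha,\beta)$ attain $\mathcal E(\omega)$. If $t^*_{\alpha\beta}\le\omega$, then $\mathcal E(\omega)=\mathcal E(\infty)$, and (4) gives the result. Otherwise, under the tilt at $\omega$, $Y_{i\beta}$ has nonnegative mean and variance at most $CD_{\alpha\beta}$. Writing $\mathbb E_\omega$ for this tilted expectation, Chebyshev's inequality gives

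$$\mathbb E\min(1,e^{-\omega Y_{i\beta}})=e^{-\Lambda_{\alpha\beta}(\omega)}\,\mathbb E_\omega\min(e^{\omega Y_{i\beta}},1)\ge\tfrac12e^{-\mathcal E(\omega)-C\sqrt{D_{\alpha\beta}}}.$$

Now (A.9), Lemma 3, and Assumption 3 complete the proof. ■

### Proofs of Corollaries 1 and 2

The first claim of Corollary 1 follows from $\mathbb P(m\ge1)\le\mathbb Em$. For the second, choose $\epsilon$ so small that $\mu=\mathbb E|B^-|\to\infty$. As $|B^-|$ is a sum of independent indicators, $|B^-|/\mu\to1$ in probability. Since $\mathbb En^*=o(\mu)$, (A.15) gives $\mathbb P(m=0)\to0$.

For Corollary 2, let $(\alpha,\beta)$ attain $\mathcal C$. Applying (A.14) to cross-entropy gives a vector $x$ with ${\rm KL}(x\|\theta^0_\alpha)={\rm KL}(x\|\theta^0_\beta)=\mathcal C$. For the given loss, order the pair so that $\ell(x,\theta^0_\beta)\le\ell(x,\theta^0_\alpha)$. A change of measure and Jensen's inequality give, for $t\ge0$,

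$$\Lambda_{\alpha\beta}(t)\le t\{\ell(x,\theta^0_\beta)-\ell(x,\theta^0_\alpha)\}+{\rm KL}(x\|\theta^0_\alpha)\le\mathcal C.$$

For uniqueness, take $K=1$ and identical items with probabilities $\tau$ and $b>\tau$. Let $W(b)=\int_\tau^bw(s)\,ds$. For both classes, the optimally tilted mean is $x(b)=\int_\tau^bsw(s)\,ds/W(b)$. Thus

$$\mathcal E(\infty)=J\min\{{\rm KL}(x(b)\|\tau),{\rm KL}(x(b)\|b)\}.$$

As a function of $x(b)\in(\tau,b)$, this minimum has a unique maximizer. Equality with $\mathcal C$ for all $b$ therefore forces $x(\cdot)$ to be the same function as under cross-entropy. Differentiating $x(b)W(b)$ gives $W'/W=x'/(b-x)$, which determines $w$ up to a positive factor. ■

### Proof of Theorem 2

(a) Apply Lemmas 1 and 2 with $u=C_1(I+J\log I)$. Both $R_{\rm MAP}$ and $R_{\rm post}$ are at most $4u/(I\rho)+2e^{-cu}$. Moreover, $e^{-cu}\le C/J\le C/\rho$. Inequality (4) covers the EAP estimator.

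(b) Return to the choice of $u$ in (A.7) and the notation of Step 2. Fix $\beta\in\mathcal W\setminus\{\alpha\}$, and put $D=D_{\alpha\beta}$. By Lemma 3, $N_\alpha\ge e^{-\epsilon D}$ except with probability $\operatorname{neg}(D)$. With (A.10), this gives

$$\mathbb E\min(1,N_\beta/N_\alpha)\le e^{\epsilon D}\,\mathbb E[\min(1,N^G_\beta)\mathbf 1_{\Omega_i}]+\operatorname{neg}(D).$$

Average $N_\beta^G$ over $(X_{ij})_{j\notin O_\beta}$, keeping all other responses fixed. The measure $\nu_G$ does not depend on these variables. By (A.4), each such item contributes a factor of at most one, whatever the value of $\theta_{j\beta}$. By $h\ge0$ and (A.8), the average is at most $\zeta_\beta e^{-\omega Y_{i\beta}+o(D)}$.

The concavity of $\min(1,\cdot)$, (A.11), and (A.16) now give

$$\mathbb E\min(1,N_\beta/N_\alpha)\le e^{-\mathcal E_{\alpha\beta}(\omega)+2\epsilon D}+\operatorname{neg}(D).$$

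Use (A.9) and (A.3), and let $\epsilon\downarrow0$.

(c) On $\Omega$, the MAP estimator makes at most $4u/\rho=o(I)$ errors. Since $0<\lambda<\kappa$, the retained set is then exactly $\mathcal S$. The refitted errors therefore differ from those for $\mathcal W=\mathcal S$ by at most $e^{-cu}=\operatorname{neg}(J)$, however the fit is defined off $\Omega$. Assumption 4 still holds when $\mathcal W$ is reduced to $\mathcal S$, and the exponents are $O(J)$. Theorem 1 gives the result. ■

### Proof of Theorem 3

Use $n$ items with $q_j=10$, $n$ items with $q_j=01$, and $Bn$ items with $q_j=11$. The integer $B$ is a constant chosen below.

Each single-attribute item has true probabilities $\tau$ and $1-\tau$, and a uniform prior on the ordered triangle in $T^2$. The two-attribute items have $\mathcal T_j=T^4$ and share one fixed true parameter vector, with $\theta^0_{j,00}=p$ in the interior of $T$. Their four parameters have independent priors with density $f$. By (6), we may take $\rho=n(1-2\tau)^2/2\asymp J$.

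Let subject 1 belong to class 00, and let $k\ge I/4$ be the size of this class. Obtain $\mathcal A^1$ from $\mathcal A^0$ by moving subject 1 to the empty pattern 01. At any parameter value, this changes the loss on single-attribute items by at most $C_2n$, where $C_2$ depends only on $\ell$ and $T$.

(a) Take $p=1/2$ and uniform $f$. Suppose that $(\mathcal A^0,\hat\Theta,\hat\pi)$ is a mode. On each two-attribute item, $\hat\theta_{j,00}$ equals $\tilde\theta_j$, the mean response of true class 00 truncated to $T$.

Replace $\mathcal A^0$ by $\mathcal A^1$. On each two-attribute item, choose $\theta_{j,01}$ to minimize $\ell(X_{1j},\cdot)$ over $T$. Replace $\hat\pi$ by $(1-1/I)\hat\pi$ plus mass $1/I$ at 01. The total penalty increases by at most $1+\log I$. The loss on each two-attribute item decreases by

$$\ell(X_{1j},\tilde\theta_j)-\min_{\theta\in T}\ell(X_{1j},\theta).$$

These variables are bounded, independent, and identically distributed. As $k\to\infty$, their mean tends to $\Gamma_0=\mathbb E\{\ell(X_{1j},p)-\min_T\ell(X_{1j},\cdot)\}>0$. Choose $I_0$ so that the mean is at least $\Gamma_0/2$, and take $B\ge6C_2/\Gamma_0$.

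By Hoeffding's inequality, these variables sum to at least $Bn\Gamma_0/3\ge2C_2n$ with probability tending to one. Since $\log I=o(n)$, the replacement then strictly increases (3). Thus no mode has assignment $\mathcal A^0$.

(b) Since $\omega>\omega^*$, we can choose an interior $p$ with $\omega w(p)p(1-p)>1$. For $X\sim$ Bernoulli($p$), define

$$\Gamma=\mathbb E\log\int e^{-\omega\{\ell(X,\theta)-\ell(X,p)\}}f(\theta)\,d\theta.$$

If $f$ is uniform on $[p-s,p+s]$, Taylor expansion gives

$$\Gamma=\frac{s^2}6\,\omega w(p)\{\omega w(p)p(1-p)-1\}+o(s^2).$$

Fix $s$ so small that $\Gamma>0$. Then mix in a small enough amount of the uniform density on $T$ that $\Gamma$ stays positive. The resulting $f$ satisfies Assumption 2.

Integrating (3) gives $\Pi(\mathcal A\mid X)\propto z_0(\mathcal A)\prod_jz_j(\mathcal A,X_{\cdot j})$, where

$$z_0(\mathcal A)=\int\prod_i\pi_{\alpha_i}^\omega\,g(\pi)\,d\pi,\qquad z_j(\mathcal A,x)=\int e^{-\omega\sum_i\ell(x_i,\theta_{j\alpha_i})}f_j(\theta_{j\cdot})\,d\theta_{j\cdot}.$$

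The Dirichlet integral gives $z_0(\mathcal A^1)/z_0(\mathcal A^0)\ge cI^{-\omega}$. For a two-attribute item,

$$\frac{z_j(\mathcal A^1,X_{\cdot j})}{z_j(\mathcal A^0,X_{\cdot j})}=\frac{\int e^{-\omega\ell(X_{1j},\theta)}f(\theta)\,d\theta}{\int e^{-\omega\ell(X_{1j},\theta)}\,d\mu_j(\theta)}.$$

Here $d\mu_j\propto e^{-\omega(k-1)\ell(\bar X_j,\theta)}f(\theta)\,d\theta$, and $\bar X_j$ is the mean response of the other members of class 00. As $k\to\infty$, the law of large numbers and (A.1) show that $\mu_j$ concentrates at $p$. The logarithms of these ratios are bounded, independent, and identically distributed, and their mean tends to $\Gamma$.

Choose $I_0$ so that this mean is at least $\Gamma/2$, and take $B\ge6\omega C_2/\Gamma$. By Hoeffding's inequality, with probability tending to one,

$$\log\frac{\Pi(\mathcal A^1\mid X)}{\Pi(\mathcal A^0\mid X)}\ge\frac{Bn\Gamma}3-\omega C_2n-C\log I\longrightarrow\infty.$$

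Hence $\Pi(\mathcal A^0\mid X)\to0$ in probability.

It remains to treat the EAP estimator. Fix $I\ge I_0$ and let $n\to\infty$. After enlarging $I_0$, Lemmas 1 and 2 apply with $u=\kappa I\rho/(8L)$, because $\rho\asymp J$. The posterior therefore concentrates on assignments that use both 00 and 11. We show that it concentrates on a single such assignment, which may depend on the data.

Take two such assignments $\mathcal A\ne\mathcal A'$. Choose an attribute on which they differ, and an item $j$ that measures only this attribute. For the $i$-th unit vector $e_i\in\{0,1\}^I$,

$$\frac{z_j(\mathcal A,e_i)}{z_j(\mathcal A,0)}=\int e^{\omega\phi(\theta_{j\alpha_i})}\,d\mu_{\mathcal A},$$

where $\mu_{\mathcal A}$ is an absolutely continuous probability measure on the ordered triangle that does not depend on $i$. As a function of $i$, this ratio takes exactly two values. Because $\phi$ is strictly increasing, the larger value identifies the subjects who master the attribute under $\mathcal A$. Consequently $z_j(\mathcal A,x)/z_j(\mathcal A',x)$ is not constant in $x$.

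Every $x\in\{0,1\}^I$ has positive probability. Thus $\log\{\Pi(\mathcal A\mid X)/\Pi(\mathcal A'\mid X)\}$ is a sum of $n$ independent, identically distributed, bounded, nondegenerate variables and a term independent of them. By the central limit theorem, its absolute value tends to infinity in probability.

There are finitely many pairs of assignments, so $\max_{\mathcal A}\Pi(\mathcal A\mid X)\to1$ in probability. With probability tending to one, the EAP estimator equals the maximizing assignment, which is not $\mathcal A^0$. This holds for each fixed $I\ge I_0$, uniformly over the finitely many choices of $\mathcal A^0$. A diagonal argument extends it to $I$ growing slowly enough. ■
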